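# A Dead-Time Criterion for Model-Free Safety-Critical Control and Its Exact Low-Speed Curvature Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can be kept safe without its dynamical model by sending suitable commands to its velocity tracking loop. Molnar et al. gave a sufficient condition for this when the tracking error decays however the command changes. We let each change of the command cause a new, exponentially decaying error, up to $\kappa>1$ times as large as the change. We ask from which states safety can be guaranteed for all such loops, using commands of unrestricted size. The loops act like a dead time $\tau$ given by a scalar equation. For every closed safe set, it is necessary that holding the current command be safe for time $\tau$. For one convex obstacle this is also sufficient. For smooth, possibly nonconvex safe sets with an interior ball condition, it is sufficient unless the predicted clearance, the normal speed and the error bound are all at most quadratic in the speed scale. For such grazing states near a $C^2$ boundary point, we find the exact safety threshold in the low-speed limit.

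## I. INTRODUCTION

Many robots accept velocity commands and hide their dynamics behind a tracking controller. Molnar, Cosner, Singletary, Ubellacker and Ames [1] showed that safety can be enforced at this interface. Their command satisfies a control barrier function (CBF) inequality [2] with rate $\alpha$, and their tracking error decays with rate $\lambda>\alpha$. They conclude that an explicit set of initial states is safe.

This theorem has been extended to bounded commands and persistent errors [3], simulation functions [4], [5], recurrent tracking functions [6], singular perturbations [7] and compositional certificates [8]. Predictive CBFs [9] reduce its conservatism by simulating the full robot. These works give sufficient conditions. The closest tracking model to ours is that of Liu, Wu, Liu and Jiang [10], where changes of the command drive the error. They avoid ball obstacles by using a fixed margin and a large tracking gain. Reference governors have also been built on bounds for the response of a black-box loop to command steps [11].

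Here we seek conditions that are both necessary and sufficient. The difficulty is that an evasive command enlarges the very error it must overcome. We assume that this error obeys a known exponential bound and that any velocity may be commanded. Necessity refers to the class of all loops obeying the bound.

We make two contributions. First, we show that safety requires the current command to be safe for an explicit dead time. This is also sufficient for one convex obstacle. For smooth nonconvex safe sets with an interior ball condition, it is sufficient at low speed except for nearly tangential motion. Second, for nearly tangential motion along a $C^2$ boundary we compute the required clearance to leading order, with its exact constant. To our knowledge, neither characterization has appeared before. No relation between $\alpha$ and $\lambda$ is needed.

Several underlying ideas are classical. The set we study is a viability kernel [12], and its complement consists of inevitable collision states [13]. Our test resembles a velocity obstacle [14] with a finite horizon, which here is derived from the tracking bound. Cancelling an opponent's input and separating convex sets are standard in pursuit games [15]. The lower bound for curved walls uses the mechanism of undershoot limitations due to unstable zeros [16].

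Section II recalls the result of [1]. Section III states and proves the new results. Section IV gives examples, and Section V concludes.

## II. PRELIMINARIES

Let $q\in\mathbb R^N$ be the coordinates whose velocity is commanded. The safe set $S$ is closed, with $\emptyset\ne S\ne\mathbb R^N$. Let $d$ be the signed distance to $\partial S$, positive inside $S$. It is 1-Lipschitz, and the closed ball $\mathbb B(c,\beta)$ lies in $S$ exactly when $d(c)\ge\beta$. We write $v$ for the command and $\dot e=\dot q-v$ for the tracking error.

**Theorem 1** ([1, Theorem 3]). *Let $S=\{h\ge0\}$, where $h$ is $C^1$ and $\|\nabla h\|\le C_h$ on $S$. Suppose that $\nabla h(q)v\ge-\alpha h(q)$, and that a Lyapunov function $V\ge k_1\|\dot e\|$ satisfies $\dot V\le-\lambda V$ with $\lambda>\alpha>0$. Put $\rho=V/k_1$. Then $q(t)\in S$ for all $t\ge0$ if initially*
$$h(q)\ge \frac{C_h\,\rho}{\lambda-\alpha}.\tag{1}$$

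The inequality $\dot V\le-\lambda V$ must hold while the command changes. In [1] this is achieved by model-based feedforward of $\dot v$. For simpler controllers, [1] proves only that the robot stays in an enlargement of $S$.

## III. SAFETY WITH LAGGING VELOCITY TRACKING

Commands are right-continuous and piecewise $C^1$, with finitely many jumps on bounded intervals. The command just before time $0$ is $v_0$. The measure $dv$ includes the jumps, also one at time $0$, and $|dv|$ is its variation.

**Assumption 1.** For known $\lambda>0$, $\kappa>1$ and $\rho_0\ge0$,
$$\|\dot e(t)\|\le\rho(t):=\rho_0e^{-\lambda t}+\kappa\int_{[0,t]}e^{-\lambda(t-s)}\,|dv|(s).\tag{2}$$

The controller can compute $\rho$ from its own commands, so it knows the *state* $x=(q,v,\rho)$. A loop that obeys (2) with a smaller constant also obeys it with $\kappa$. The setting of Theorem 1 corresponds to the constant $0$ and smooth commands.

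An *admissible loop* is any causal map from commands to measurable errors that satisfies (2). A *policy* reads the past motion at update times, which do not accumulate, and fixes the command signal until the next update.

**Definition 1.** A state is *viable* if some policy started there keeps $q(t)\in S$ for all $t\ge0$ under every admissible loop.

**Problem Statement.** *Determine the viable states, and give commands that keep them safe.*

From now on time is measured in units of $1/\lambda$, so that $\lambda=1$. Some of the results use the following regularity. It holds for some $R$ whenever $\partial S$ is compact and $h$ is $C^2$ with regular value $0$.

**Assumption 2.** $S=\{h\ge0\}$, where $h$ is $C^1$ and $\nabla h\neq0$ on $\{h=0\}$. There is $R>0$ such that $\mathbb B(y+Rn_y,R)\subset S$ for every $y\in\partial S$, where $n_y$ is the inward unit normal.

### A. Control Method

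Under any admissible loop, $q(t)$ lies in the *tube* $\mathbb B(c(t),\beta(t))$, where
$$\begin{aligned}c(t)&=q_0+tv_0+\int_{[0,t]}(t-s)\,dv(s),\\ \beta(t)&=\rho_0(1-e^{-t})+\kappa\int_{[0,t]}(1-e^{-(t-s)})\,|dv|(s).\end{aligned}\tag{3}$$
Hence a unit step of the command along a unit vector $n$ changes the lowest height $n^\top c-\beta$ of the tube, after time $t$, by
$$\varphi(t)=t-\kappa(1-e^{-t}).$$
This function is strictly convex, with $\varphi(0)=0$ and $\varphi'(0)<0$. The *dead time* $\tau$ is its positive zero:
$$\tau=\kappa(1-e^{-\tau}).\tag{4}$$
Thus $\varphi<0$ on $(0,\tau)$. We put
$$m=\kappa-1,\qquad\gamma=\varphi'(\tau)=1-\kappa e^{-\tau}=\tau-m\in(0,1).$$
In particular, $m<\tau<\kappa$.

Define the *coasting set* of a state and its clearance by
$$\begin{aligned}\mathcal P(x)&=\bigcup_{0\le t\le\tau}\mathbb B\big(q+tv,\rho(1-e^{-t})\big),\\ H(x)&=\min_{0\le t\le\tau}\big[d(q+tv)-\rho(1-e^{-t})\big].\end{aligned}\tag{5}$$
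The centers are affine in $t$ and the radii are concave, so $\mathcal P(x)$ is convex. We have $d\ge H(x)$ on $\mathcal P(x)$, and $H(x)\ge0$ exactly when $\mathcal P(x)\subset S$.

The basic maneuver is one step of the command.

**Lemma 1.** *For a unit vector $n$, let*
$$f(t)=n^\top(q_0+tv_0)-\rho_0(1-e^{-t}),\qquad\Delta=\max\{0,-f'(\tau)\}/\gamma.$$
*Under the constant command $v_0+\Delta n$, the lowest height of the tube is $F=f+\Delta\varphi$, and $F'\ge0$ on $[\tau,\infty)$. If $t_1$ minimizes $f$ on $[0,\tau]$, then it minimizes $F$ on $[0,\infty)$, and $F(t_1)=f(t_1)$.*

*Proof.* The formula for $F$ follows from (3), and both $f$ and $F$ are convex. If $\Delta=0$, then $F=f$ is nondecreasing after $\tau$. If $\Delta>0$, then $f$ strictly decreases on $[0,\tau]$, so $t_1=\tau$. In that case $F'(\tau)=0$ and $F(\tau)=f(\tau)$. ∎

### B. Main Result

**Theorem 2.** *Let Assumption 1 hold, and let $x=(q_0,v_0,\rho_0)$.*

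1. *If $H(x)<0$, then $x$ is not viable. Indeed, a single admissible loop makes every command leave $S$ within time $\tau$.*
2. *If $d(q_0)\ge\rho_0+\kappa\|v_0\|$, then $x$ is viable.*
3. *If $\mathbb R^N\setminus S$ is convex, then $x$ is viable if and only if $H(x)\ge0$.*
4. *Let Assumption 2 hold and $H(x)\ge0$. Let $t_1$ attain the minimum in (5), let $y\in\partial S$ be nearest to $q_0+t_1v_0$, and put $n=n_y$. Then $x$ is viable if*
$$H(x)+\rho_0+|n^\top v_0|\ \ge\ C_\kappa\,\frac{(\|v_0\|+\rho_0)^2}{R},\tag{6}$$
*where $C_\kappa$ depends only on $\kappa$.*

*In parts 2–4, an explicit open-loop command maintains safety.*

*Proof.* **Part 1.** There are $t_1\in[0,\tau]$ and $\zeta$ with $\|\zeta\|\le1$ such that
$$z=q_0+t_1v_0+\rho_0(1-e^{-t_1})\zeta\notin S.$$
Let
$$\psi(s)=\frac{t_1-s}{\kappa(1-e^{-(t_1-s)})}\quad(0\le s<t_1),\qquad\psi(s)=0\quad(s\ge t_1).$$
Since $\varphi\le0$ on $[0,\tau]$, we have $0\le\psi\le1$. Therefore the causal loop
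$$\dot e(t)=\rho_0e^{-t}\zeta-\kappa\int_{[0,t]}\psi(s)e^{-(t-s)}\,dv(s)$$
is admissible. By Fubini's theorem,
$$\int_0^{t_1}\dot e\,dt=\rho_0(1-e^{-t_1})\zeta-\int_{[0,t_1]}(t_1-s)\,dv(s).$$
Adding $c(t_1)$ gives $q(t_1)=z$ for every command.

**Part 2.** Under the command $v=0$, the tube stays in $\mathbb B(q_0,\rho_0+\kappa\|v_0\|)$.

**Part 3.** Necessity is part 1. Let $H=H(x)\ge0$ and $O=\mathbb R^N\setminus S$. On the open convex set $O+\mathbb B(0,H)$ we have $d<H$, so this set misses $\mathcal P(x)$. By separation, there is a unit vector $n$ with
$$n^\top z\ge H+\sup_{o\in O}n^\top o\qquad\text{for all }z\in\mathcal P(x).$$
Lemma 1 keeps the tube in this half-space, on which $d\ge H$.

**Part 4.** We apply the step of Lemma 1, accelerate inward, and finally stop.

*Step 1: a supporting plane.* Write $H=H(x)$. Since $q_0+t_1v_0-y=d(q_0+t_1v_0)\,n$, the point $y+Hn$ is the lowest point of the ball with index $t_1$ in (5). We claim that
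$$n^\top(z-y)\ge H\qquad\text{for all }z\in\mathcal P(x).$$
If $H>0$, this holds because $y+Hn$ is the point of the convex set $\mathcal P(x)$ nearest to $y$. If $H=0$, the segment from $y$ to $z$ lies in $S$, so $\nabla h(y)(z-y)\ge0$.

Measure heights from $y$ and apply Lemma 1. Then $F$ attains its minimum $H$ at $t_1$. Put
$$v_1=v_0+\Delta n,\quad\rho_1=\rho_0+\kappa\Delta,\quad w=n^\top v_1,\quad\sigma=\|v_1\|+\rho_1.$$
We have $F'(t_1)=w-\rho_1e^{-t_1}\ge0$, with equality if $t_1>0$. With $s=t-t_1$, it follows that
$$F(t)\ge H+w\,(s-1+e^{-s})\qquad(t\ge0).\tag{7}$$

*Step 2: consequences of (6).* The inequality $F'(\tau)\ge0$ gives $w\ge e^{-\tau}\rho_1$. If $n^\top v_0<0$, then $\rho_1\ge\rho_0+|n^\top v_0|$. Otherwise $w\ge|n^\top v_0|$. In both cases,
$$w\ge\tfrac12e^{-\tau}\big(\rho_0+|n^\top v_0|\big).$$
Also $\Delta\le(\|v_0\|+\rho_0)/\gamma$, so $\sigma\le3\kappa(\|v_0\|+\rho_0)/\gamma$. With $C_\kappa=28800\,\kappa^4e^\tau/\gamma^2$, condition (6) yields
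$$H+w\ge1600\,\kappa^2E,\qquad E:=\sigma^2/R.\tag{8}$$

If $H\ge\kappa\sigma$, then part 2 applies, because $d(q_0)\ge H$ and $\rho_0+\kappa\|v_0\|\le\kappa\sigma$. So assume $H<\kappa\sigma$. Since $w\le\sigma$, (8) gives $0<\sigma<R/(800\kappa)$. Set
$$A=16E,\qquad L=\sqrt{3\kappa R/\sigma}.$$
Then
$$EL^2=3\kappa\sigma,\qquad L>\kappa,\qquad\sigma L\le R/16,\qquad AL\le\sigma.$$

*Step 3: the command.* Use $v_1$ until $s=1$, use $v_1+A(s-1)n$ for $1\le s<L$, and use $0$ afterwards. Let $\tilde F$ be the lowest height of the resulting tube.

For $-t_1\le s\le1$, we have $s-1+e^{-s}\ge s^2/3$ and $|s|\le\kappa$. By (7) and (8),
$$\tilde F\ge\frac{(H+w)s^2}{3\kappa^2}\ge2Es^2.$$
For $1\le s\le L$, the ramp adds
$$A\int_0^{s-1}\varphi\ \ge\ A\Big(\frac{(s-1)^2}{4}-\kappa^2\Big)\ \ge\ 2Es^2-20\kappa^2E.$$
Here we used $\varphi(t)\ge t-\kappa$ and $(s-1)^2\ge s^2/2-1$. On this interval $F\ge(H+w)/3$, so again $\tilde F\ge2Es^2$.

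At all times, including after the stop,
$$\beta\le\rho_1+\kappa(\|v_1\|+2AL)\le3\kappa\sigma.$$
After the stop the center is fixed, so $\tilde F\ge2EL^2-3\kappa\sigma=EL^2$.

*Step 4: containment.* Let $\ell$ be the norm of the component of $c-y$ orthogonal to $n$. It vanishes at $s=0$. It is at most $\sigma|s|$ before the stop and at most $\sigma L$ after it. By Step 3, $\ell^2\le R\tilde F$ at all times. Moreover,
$$\begin{aligned}2\beta+\tilde F&=\beta+n^\top(c-y)\le3\kappa\sigma+(H+\sigma)+\sigma L+\tfrac12AL^2\\&\le29\kappa\sigma+\sigma L\le R.\end{aligned}$$
Hence $\ell^2\le\tilde F\,(2R-2\beta-\tilde F)$. This is equivalent to $\|c-y-Rn\|\le R-\beta$. The tube therefore stays in $\mathbb B(y+Rn,R)\subset S$. ∎

**Remark 1.** Condition (6) allows $H(x)=0$. Under Assumption 2, a robot that approaches the wall at a fixed nonzero angle and at sufficiently low speed is therefore viable exactly when $H(x)\ge0$, even if the wall is curved. The constant $C_\kappa$ is crude. For a given state one can check the tube of the escape command directly.

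**Remark 2.** Part 2 holds for every $\kappa\ge0$. With ideal tracking of smooth commands, a short smooth stop shows that $d(q)>\rho/\lambda$ suffices, in the original units. By contrast, (1) forces $d(q)\ge\rho/(\lambda-\alpha)$. Under Assumption 1, condition (1) is no longer sufficient for any $\alpha$. To see this, let $S$ be a disc, and take a boundary point with a nonzero tangential command and $\rho=0$. This state satisfies (1) and the CBF inequality, but it has $H<0$.

**Remark 3.** A policy that is safe under every admissible loop keeps $H(x(t))\ge0$ along every motion. Otherwise the loop could switch at time $t$ to the construction of part 1.

### C. Effect of Curvature

At speed $\varepsilon\to0$, part 4 leaves open the states whose clearance, normal speed and error bound are $O(\varepsilon^2)$. We now find the threshold at this scale.

Let $h$ be $C^2$ near $y\in\partial S$, let $n=n_y$, and let $\xi$ be a unit tangent vector at $y$. The normal curvature
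$$k=-\frac{\xi^\top\nabla^2h(y)\,\xi}{\|\nabla h(y)\|}$$
is positive when the wall bends toward the robot. For fixed $a,b\in\mathbb R$ and $r_0\ge0$, consider
$$x_\varepsilon=\big(y+\varepsilon^2an,\ \ \varepsilon\xi+\varepsilon^2bn,\ \ \varepsilon^2r_0\big).$$
The coasting test corresponds to the threshold
$$a_0=\max_{0\le t\le\tau}\Big[\tfrac12kt^2-bt+r_0(1-e^{-t})\Big]\ge0.$$

There is a second threshold. Put
$$\eta=b-r_0/\kappa,\qquad\eta_t=k(\kappa+t-e^t).$$
For $k>0$, the function $\eta_t$ strictly decreases on $[0,\tau]$. Let $\theta\in[0,\tau]$ solve $\eta_\theta=\eta$, taking $\theta=0$ if $\eta\ge\eta_0$ and $\theta=\tau$ if $\eta\le\eta_\tau$. Define
$$a_1=k\Big[\kappa(e^\theta-1-\theta)-\tfrac12\theta^2\Big]\quad(k>0),\qquad a_1=0\quad(k\le0).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $h$ be $C^2$ near $y$, and put $a_*=\max\{a_0,a_1\}$. If $a>a_*$, then $x_\varepsilon$ is viable for all sufficiently small $\varepsilon>0$. If $a<a_*$, then $x_\varepsilon$ is nonviable for all sufficiently small $\varepsilon>0$.*

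*Proof.* As $z\to y$, we have $h(z)=\|\nabla h(y)\|\,d(z)(1+o(1))$. Taylor's theorem therefore gives, uniformly for bounded $t$ and $z'$,
$$d(y+\varepsilon t\xi+\varepsilon^2z')=\varepsilon^2\big(n^\top z'-\tfrac12kt^2\big)+o(\varepsilon^2).\tag{9}$$
In particular, $H(x_\varepsilon)=\varepsilon^2(a-a_0)+o(\varepsilon^2)$. For $J\ge0$, define
$$X_J(t)=a+\eta t-\tfrac12kt^2+J\varphi(t),\qquad Y_J(t)=\eta-kt+J(1-e^{-t}).$$
The minimum of $X_{r_0/\kappa}$ on $[0,\tau]$ is $a-a_0$. For $k>0$, substitution gives
$$\dot X_J(t)=\eta-\eta_t\qquad\text{if }J=ke^t,\tag{10}$$
$$X_J(\theta)=a-a_1,\quad Y_J(\theta)=mk\qquad\text{if }J=ke^\theta\text{ and }\eta=\eta_\theta.\tag{11}$$

**Necessity.** Suppose that $x_\varepsilon$ is viable along a sequence $\varepsilon\to0$. Part 1 of Theorem 2 gives $a\ge a_0$. If $k\le0$ or $\theta=0$, then $a_1=0\le a_0$. If $\theta=\tau$, then (4) gives
$$a_1=\tfrac12k\tau^2-\eta_\tau\tau\le\tfrac12k\tau^2-\eta\tau\le a_0.$$
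It remains to show that $a\ge a_1$ when $k>0$ and $0<\theta<\tau$. Fix $L>\theta$, and run a safe policy against the loop $\dot e=-\rho n$. By Remark 3, $\mathcal P(x(t))\subset S$ for all $t$.

*Step 1: only small maneuvers are possible.* Let $\dot p=v-p$ with $p(0)=v_0$. By (2), $\|v-p\|\le\rho/\kappa$. The ball with index $\theta$ in (5) therefore contains
$$\mathbb B\big(q+\theta p,\ |\varphi(\theta)|\,\rho/\kappa\big).$$
Put $Z(t)=\|q(t)-q_0-tv_0\|+\|p(t)-v_0\|$. By (9), on $[0,L]$ we have
$$|\varphi(\theta)|\,\rho/\kappa\le d(q+\theta p)\le O(\varepsilon^2)+(1+\theta)Z.$$
Also $Z(t)\le\int_0^t(Z+3\rho)\,ds$. Since $\varphi(\theta)\ne0$, Grönwall's inequality gives $Z=O(\varepsilon^2)$ and $\rho=O(\varepsilon^2)$ on $[0,L]$, with constants independent of the policy. Thus
$$q(t)=y+\varepsilon t\xi+O(\varepsilon^2),\qquad v(t)=\varepsilon\xi+O(\varepsilon^2).$$

*Step 2: an unstable scalar mode.* Define
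$$X=\frac{n^\top(q-y)}{\varepsilon^2}-\frac{kt^2}{2},\qquad Y=\frac{n^\top v-\rho/\kappa}{\varepsilon^2}-kt,\qquad r=\frac{\rho}{\varepsilon^2}.$$
Then $\dot X=Y-mr/\kappa$ and $\dot Y\le r/\kappa-k$, and $Y$ has no upward jumps. Hence $W=X+mY-m^2k$ has no upward jumps and satisfies
$$\dot W\le Y-mk=(W-X)/m.$$

The points $q$ and $q+\tau v-(\tau\rho/\kappa)n$ belong to $\mathcal P(x(t))$. By (9), there are $\delta_\varepsilon>0$ with $\delta_\varepsilon\to0$ such that
$$X\ge-\delta_\varepsilon,\qquad X+\tau Y\ge-\delta_\varepsilon\qquad\text{on }[0,L].$$
Since $0<m<\tau$, these imply $W(L)+\delta_\varepsilon\ge-m^2k$. Integrating $\dot W\le(W+\delta_\varepsilon)/m$ over $[\theta,L]$ gives
$$W(\theta)\ge-\delta_\varepsilon-m^2ke^{-(L-\theta)/m}.$$
The function $s/(1-e^{-s})$ increases from $1$ to $\kappa$ on $(0,\tau]$. So $\nu=\kappa-\theta/(1-e^{-\theta})$ lies in $(0,m)$. At time $\theta$ we obtain
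$$X+\nu Y-\nu mk=\Big(1-\frac\nu m\Big)X+\frac\nu mW\ge-\delta_\varepsilon-m^2ke^{-(L-\theta)/m}.\tag{12}$$

*Step 3: no command raises this combination.* By (2) and (3),
$$\begin{aligned}X(\theta)&\le X_{r_0/\kappa}(\theta)+\varepsilon^{-2}\int_{[0,\theta]}\varphi(\theta-s)\,|dv|(s),\\ Y(\theta)&\le Y_{r_0/\kappa}(\theta)+\varepsilon^{-2}\int_{[0,\theta]}(1-e^{-(\theta-s)})\,|dv|(s).\end{aligned}$$
For $0<s\le\theta$,
$$\varphi(s)+\nu(1-e^{-s})=(1-e^{-s})\Big[\frac{s}{1-e^{-s}}-\frac{\theta}{1-e^{-\theta}}\Big]\le0,$$
with equality at $s=\theta$. Thus $X_J(\theta)+\nu Y_J(\theta)$ does not depend on $J$, and it bounds $X(\theta)+\nu Y(\theta)$ from above. By (11) it equals $a-a_1+\nu mk$. Substitute this in (12), let $\varepsilon\to0$, and then let $L\to\infty$. This gives $a\ge a_1$.

**Sufficiency.** Consider commands $v_0+\varepsilon^2U(t)n$, where $U\ge0$ is nondecreasing and independent of $\varepsilon$. Now let
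$$X=\varepsilon^{-2}\big(n^\top(c-y)-\beta\big)-\tfrac12kt^2,\qquad r=\rho/\varepsilon^2.$$
These functions do not depend on $\varepsilon$, and between jumps
$$\dot X=b+U-kt-r,\qquad\dot r=-r+\kappa\dot U.\tag{13}$$
As long as $U\equiv J-r_0/\kappa$, we have $X=X_J$, $r=\kappa Je^{-t}$ and $\ddot X=r-k$.

*Step 4: a scalar plan.* We claim that for $k\neq0$ there is a choice of $U$ with $X\ge a-a_*$ for all $t$ and $\dot X\ge0$ for $t\ge\tau$.

For $k<0$, apply the proof of Lemma 1 to the convex function $f=X_{r_0/\kappa}$.

For $k>0$, it suffices to find $J\ge r_0/\kappa$ and $t_2\in[0,\tau]$ such that
$$X_J\ge a-a_*\text{ on }[0,t_2],\qquad\dot X_J(t_2)\ge0,\qquad J\ge ke^{t_2}.\tag{14}$$
Indeed, we can then take $\dot U=k$ after $t_2$. Since $r(t_2)\ge\kappa k$, (13) shows that $r$ does not increase and $\dot X$ does not decrease.

Let $J_1=ke^\theta$ if $\theta<\tau$, and let $J_1=(k\tau-\eta)/\gamma\ge ke^\tau$ if $\theta=\tau$. Then $X_{J_1}$ is convex on $[0,\theta]$. Also $\dot X_{J_1}(\theta)\ge0$, with equality if $\theta>0$. So its minimum on $[0,\theta]$ is $X_{J_1}(\theta)$. This value equals $a$ if $\theta=0$ and $a-a_1$ if $0<\theta<\tau$. If $\theta=\tau$, it equals $X_{r_0/\kappa}(\tau)\ge a-a_0$. Hence $(J,t_2)=(J_1,\theta)$ works when $J_1\ge r_0/\kappa$.

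Otherwise take $J=r_0/\kappa>J_1$ and $t_2=\min\{\ln(J/k),\tau\}\ge\theta$. The first and third conditions in (14) are immediate. For the second there are two cases.

- If $t_2<\tau$, then (10) gives $\dot X_J(t_2)=\eta-\eta_{t_2}\ge0$.
- If $t_2=\tau$, then $\dot X_J(\tau)=\eta-k\tau+\gamma J$. When $\theta=\tau$, this is nonnegative because $J\ge J_1$. When $\theta<\tau$, it is at least $\eta-\eta_\tau\ge0$ because $J\ge ke^\tau$.

This proves the claim.

*Step 5: leaving the grazing regime.* Let $a>a_*$. For fixed $b$ and $r_0$, the threshold $a_*$ is continuous in $k$, including at $k=0$, where $a_1=O(|k|)$. Choose $k'>k$ with $k'\ne0$ and $\delta:=a-a_*(k')>0$, and use the plan for $k'$. For the true curvature,
$$X(t)\ge\delta+\tfrac12(k'-k)t^2\quad(t\ge0),\qquad\dot X(t)\ge0\quad(t\ge\tau).$$
Fix $L\ge\tau$ with $\frac12(k'-k)L^2-\frac12|k|\tau^2>C_\kappa/R$. By (9), the tube lies in $S$ on $[0,L]$ for small $\varepsilon$. Using (9) and $1-e^{-s}\le s$, we also have, uniformly over admissible loops,
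$$H(x(L))\ge\varepsilon^2\min_{0\le s\le\tau}\Big[X(L)+s\dot X(L)-\tfrac12ks^2\Big]-o(\varepsilon^2).$$
Since $\|v(L)\|+\rho(L)=\varepsilon+O(\varepsilon^2)$, the state $x(L)$ has $H\ge0$ and satisfies (6) for small $\varepsilon$. Part 4 of Theorem 2 finishes the proof. ∎

**Remark 4.** Condition (6) cannot be dropped from Theorem 2 for any $\kappa>1$. Take $k>0$, $r_0=0$ and $b=k\tau/2$, so that $a_0=0$. By (4),
$$\kappa=\tfrac\tau2+\tfrac\tau2\coth\tfrac\tau2>\tfrac\tau2+1.$$
Hence $\eta<\eta_0$ and $a_1>0$. For $0<a<a_1$ and small $\varepsilon$, the state $x_\varepsilon$ has $H>0$ but is not viable.

### D. Safety Filter

The escape commands give a filter with a stored backup, a known architecture reviewed in [17]. Choose a margin
$$\mu(x)=\begin{cases}\rho+\kappa\|v\|&\text{for any closed }S,\\ C_\kappa(\|v\|+\rho)^2/R&\text{under Assumption 2},\\ 0&\text{for one convex obstacle}.\end{cases}$$
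Let $T>0$ be the sampling period, and define $H_T$ as in (5) with horizon $\tau+T$.

At each sampling time, a proposed command $v'$ gives the state $x'=(q,v',\rho+\kappa\|v'-v\|)$. The filter accepts $v'$ and holds it for one period if $H_T(x')\ge\mu(x')$. Otherwise it starts the escape command of Theorem 2, or continues it if one is already running.

**Corollary 1.** *Under Assumption 1, if $H\ge\mu$ initially, the filter keeps $q(t)\in S$ for arbitrary proposals. For one convex obstacle, it rejects a proposal only if holding it for one period would make guaranteed safety impossible.*

*Proof.* An accepted command is safe during its period. By (3) and the Lipschitz property of $d$, the next state $x''$ satisfies
$$H(x'')\ge H_T(x')\ge\mu(x')\ge\mu(x'').$$
An escape is therefore available whenever one has to start, and it is safe for as long as it runs.

If $H_T(x')<0$, some ball in the definition of $H_T$ contains an unsafe point. An admissible error with constant direction steers toward that point. It either takes the robot out of $S$ during the period or yields $H(x'')<0$. ∎

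In particular, the safe velocity of [1] may be proposed with any value of $\alpha$.

### E. Velocity Tracking Controllers

**Proposition 1.** *Bound (2) holds in the following cases, and hence Assumption 1 holds after increasing $\kappa$ if necessary.*

1. *The robot is $D(q)\ddot q+C(q,\dot q)\dot q+G(q)=u$, where $\dot D-2C$ is skew-symmetric and $0\prec D_{\min}I\preceq D\preceq D_{\max}I$. The controller is $u=G+Cv-K\dot e$ with $K\succ0$, as in [10]. Here $\lambda=\sigma_{\min}(K)/D_{\max}$ and $\kappa=\sqrt{D_{\max}/D_{\min}}$.*
2. *The loop is $\dot z=\mathsf Az+\mathsf Bv$, $\dot q=\mathsf Cz$, where $\mathsf A+\lambda I$ is Hurwitz and $-\mathsf C\mathsf A^{-1}\mathsf B=I$. Here $\kappa=\sup_{t\ge0}e^{\lambda t}\|\mathsf Ce^{\mathsf At}\mathsf A^{-1}\mathsf B\|$.*

*Proof.* In case 1, $D\ddot e+C\dot e+K\dot e=-D\dot v$. For $V=\sqrt{\dot e^\top D\dot e}$, skew-symmetry gives
$$\dot V\le-\lambda V+\sqrt{D_{\max}}\,\|\dot v\|$$
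almost everywhere. A jump of $v$ raises $V$ by at most $\sqrt{D_{\max}}$ times its size. Integrate and use $\|\dot e\|\le V/\sqrt{D_{\min}}$.

In case 2, $\tilde z=z+\mathsf A^{-1}\mathsf Bv$ satisfies $d\tilde z=\mathsf A\tilde z\,dt+\mathsf A^{-1}\mathsf B\,dv$ and $\dot e=\mathsf C\tilde z$. Variation of constants gives (2). ∎

Neither case uses feedforward of $\dot v$. Case 2 allows hidden states and unstable zeros, as in a linearized Segway.

## IV. APPLICATIONS TO STRAIGHT AND CURVED WALLS

The examples use the original time units and $\kappa=2$, for which $\tau\approx1.594$ and $\gamma\approx0.594$.

**Example 1** (Approaching a wall). A robot with $\rho=0$ heads for a wall at speed $v_0$, as in the planar Segway task of [1]. By Theorem 2, the state is viable exactly when the distance is at least $\tau v_0/\lambda\approx1.594\,v_0/\lambda$. Lemma 1 attains this by reversing the command to about $-0.685\,v_0$. Commanding zero velocity would require the distance $2v_0/\lambda$.

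**Example 2** (Circular arena). A robot with $\rho=0$ moves at speed $v_0$ parallel to the wall of a disc of radius $R$. Here $\eta=0$, so $e^\theta-\theta=2$ and $\theta\approx1.146$. By Theorem 3, the threshold clearance as $v_0\to0$ is
$$\Big(2-\tfrac12\theta^2+o(1)\Big)\frac{v_0^2}{\lambda^2R}\approx1.343\,\frac{v_0^2}{\lambda^2R}.$$
The coasting test alone gives the constant $\tau^2/2\approx1.270$, which is too small. An immediate stop requires $2v_0/\lambda$, which is of first order in the speed.

## V. CONCLUSIONS

We studied model-free safety when changes of the command cause exponentially decaying tracking errors. Safety requires the current command to be safe for the dead time (4). This test is exact for one convex obstacle. Under Assumption 2 it is also exact at low speed away from grazing, and Theorem 3 gives the limiting threshold at grazing states of a $C^2$ boundary.

The results concern all loops that satisfy (2), so more information about a particular robot may enlarge its viable set. We have not determined the viable set at high speed in nonconvex environments, at corners, or under limits on the command.
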